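\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\Had}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\iSWAP}{\mathrm{iSWAP}}
\newcommand{\fSim}{\mathrm{fSim}}

\title{A Short Proof of the Linear Rank-Width Bound for\\
Quantum Circuit Simulation with Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision diagrams can simulate some quantum circuits whose tensor networks are
too highly connected to contract directly. For a circuit over
$\{\Had,\T,\CZ\}$ with $n$ path variables and a given variable ordering of
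cut-rank width $w$, Cheng, Wang, Deng, Chen and Ji proved that the Feynman
decision diagram has at most $n2^{w+3}$ nodes and can be constructed and
evaluated in time $O(n^22^w)$. Most of their proof concerns a dedicated
construction algorithm that maintains echelon bases of the cut matrices. We give
a shorter, self-contained proof of the same theorem in which the construction
bound is a consequence of the size argument. The variables are inserted from
last to first, so every partial result is a restriction of the final function
and is already known to have a small diagram. The algorithm only copies and
merges nodes, and it performs no linear algebra. The same proof covers every
quadratic phase polynomial with a fixed modulus, once $2^w$ is replaced by the
largest number of distinct subset sums of the rows of a cut matrix. This
includes circuits with $\fSim(\pi/2,\pi/6)$ gates, which the original analysis
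set aside.
\end{abstract}

\section*{Introduction}

The cost of simulating a quantum circuit on a classical computer often depends
less on the number of gates than on how they are connected. For tensor-network
contraction, the relevant measure is treewidth~\cite{MS08}. The FeynmanDD
method~\cite{WCYJ25} takes another route. It writes an amplitude as a sum of
roots of unity, stores the exponent in a decision diagram, and counts how often
each value of the exponent occurs. Cheng et al.~\cite{CWD+25} showed that, for
the gate set $\{\Had,\T,\CZ\}$ and an optimal variable ordering, the cost of
this method is governed by \emph{linear rank-width}. This parameter equals $1$
on the complete graph $K_n$, whose treewidth is $n-1$.

Their theorem makes three assertions: the diagram is small, it can be built
quickly, and the counts can be read from it quickly. The second takes most of
the work. Diagrams are normally built by combining the diagrams of simple terms
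with Bryant's \texttt{apply} operation~\cite{Bry86}. In constructions of this
kind, the intermediate results can be far larger than the final
one~\cite{dCM21}. Cheng et al.\ use a different, top-down algorithm that mirrors
their size argument. It maintains a reduced row-echelon basis for every cut
matrix, names each node by its coordinates in that basis, and uses an algebraic
test to decide which variables an edge may skip. One may therefore ask:
\textit{Does an algorithm that builds the diagram need to know why the diagram
is small?}

We show that it does not. Group the terms of the exponent by their first
variable, and add the groups from last to first. Each partial sum is then the
full exponent with an initial segment of its variables set to zero, so the size
bound applies to it automatically. Each group is one variable times an affine
function, so adding it enlarges the diagram by at most a constant factor before
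equal nodes are merged. There are $n$ groups, and each costs time $O(n2^w)$.
This is the whole construction argument.

The size bound still rests on the count of residual functions made by Cheng et
al., which we write as a single identity and do not claim as new. The operations
on diagrams are classical: the product construction behind
\texttt{apply}~\cite{Bry86}, merging by radix sort~\cite{Rev92,SW93}, and
counting along paths~\cite{Knu09,KVD17}. We prove what we need about each of
them. Our contribution is the observation that, in this order of addition,
these operations already attain the bound $O(n^22^w)$.

\section*{Results}

\subsection*{The linear rank-width bound for FeynmanDD}

Let $C$ be a circuit over $\{\Had,\T,\CZ\}$ with $h$ Hadamard gates, and write
$\omega_m=e^{2\pi\mathrm{i}/m}$. An amplitude of $C$ between computational basis
states is either trivially zero or a sum of powers (SOP)
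\begin{equation}\label{eq:sop}
  2^{-h/2}\sum_{\vb{x}\in\bin^n}\omega_8^{f(\vb{x})}
  =2^{-h/2}\sum_{t=0}^{7}N_t\,\omega_8^{t},
  \qquad N_t=|\{\vb{x}:f(\vb{x})=t\}|,
\end{equation}
with an exponent of the form
\begin{equation}\label{eq:sign}
  f(\vb{x})=c+\sum_i b_ix_i+4\sum_{i<j}A_{ij}x_ix_j \pmod 8 .
\end{equation}
Here $\vb{A}$ is the adjacency matrix of a simple graph, called the variable
graph. The FeynmanDD of $f$ is its reduced ordered multi-terminal decision
diagram. Methods contains the derivation of Eq.~\eqref{eq:sop} and the
definitions of the diagrams.

Throughout, a variable ordering is given, and the variables are renamed so that
it reads $x_1,\ldots,x_n$. Let $r_i$ be the rank over $\FF_2$ of the submatrix of
$\vb{A}$ with rows $1,\ldots,i-1$ and columns $i,\ldots,n$. The \emph{width} of
the ordering is $w=\max_i r_i$. Its minimum over all orderings is the linear
rank-width of the graph.

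The following statement combines Theorems~1 and~3 of Ref.~\cite{CWD+25} with the
counting bound that accompanies them.

\begin{theorem}[Cheng et al.]\label{thm:main}
Let $f$ have the form \eqref{eq:sign} with $n\geq1$, and let a variable ordering
of width $w$ be given.
\begin{enumerate}
\item[(a)] The FeynmanDD of $f$ has at most $2^{r_i+3}$ nodes that test $x_i$,
  and at most $n2^{w+3}$ nodes in total, terminals included.
\item[(b)] It can be constructed deterministically in time $O(n^22^w)$.
\item[(c)] The counts $N_0,\ldots,N_7$, which determine the amplitude exactly,
  can be computed in time $O(n^22^w)$.
\end{enumerate}
\end{theorem}

\subsection*{FeynmanDD construction from the size bound}

We outline the argument here and give it in full in Supplementary
Section~\ref{si:proof}. Fixing $x_1,\ldots,x_{j-1}$ leaves a \emph{residual
function} of $x_j,\ldots,x_n$. The fixed values influence it only through a
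constant in $\ZZ_8$ and a vector in a binary row space of dimension $r_j$. There
are therefore at most $8\cdot2^{r_j}$ residual functions at position $j$, which
gives part~(a).

For part~(b), put $f_i=f(0,\ldots,0,x_i,\ldots,x_n)$. Then $f_{n+1}$ is constant,
$f_1=f$, and
\begin{equation}\label{eq:horner}
  f_i=f_{i+1}+x_i\Bigl(b_i+4\sum_{j>i}A_{ij}x_j\Bigr).
\end{equation}
We work with diagrams in which no variable is skipped. Starting from a single
terminal, we perform two steps for $i=n,\ldots,1$.
\begin{enumerate}
\item \emph{Copy.} Create a root that tests $x_i$. Its $0$-edge enters the
  diagram of $f_{i+1}$. Its $1$-edge enters eight further copies of that
  diagram, wired so that the index of the current copy is the running value of
  the bracket in Eq.~\eqref{eq:horner}. Each copy adds its index to its terminal
  labels.
\item \emph{Merge.} Delete unreachable nodes, and identify the nodes of each
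  layer that compute the same function.
\end{enumerate}
Both steps take time linear in the size of the diagram. Every residual function
of $f_i$ is a residual function of $f$, so $O(n2^w)$ nodes remain after each
round. The $n$ rounds take time $O(n^22^w)$. One further pass removes redundant
tests, and a count of paths gives part~(c).

\subsection*{Extension to general quadratic phases}

The construction uses neither the modulus $8$ nor the coefficient $4$. Let
$m\geq2$ and consider any polynomial
\begin{equation}\label{eq:general}
  f(\vb{x})=c+\sum_i b_ix_i+\sum_{i<j}J_{ij}x_ix_j \pmod m
\end{equation}
in Boolean variables. For $1\leq j\leq n+1$, let the \emph{cut matrix}
$\vb{M}_j$ consist of the entries $J_{k\ell}$ with $k<j\leq\ell$. Define
\begin{equation}\label{eq:s}
  s_j=\bigl|\{\vb{a}^T\vb{M}_j \bmod m:\vb{a}\in\bin^{j-1}\}\bigr|,
  \qquad s=\max_j s_j .
\end{equation}
Thus $s_j$ counts the distinct subset sums of the rows of $\vb{M}_j$, and
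$s_1=s_{n+1}=1$. The proof is no longer in this generality, so we write it once,
for the following theorem.

\begin{theorem}\label{thm:general}
Let $f$ have the form \eqref{eq:general} with $n\geq1$, and use the ordering
$x_1,\ldots,x_n$.
\begin{enumerate}
\item[(a)] The reduced diagram of $f$ has at most $ms_j$ nodes that test $x_j$,
  and at most $3+(n-1)ms$ nodes in total.
\item[(b)] It can be constructed deterministically in time $O(m^2n^2s)$.
\item[(c)] After this construction, for any complex weights
  $\lambda_j(0),\lambda_j(1)$, all the weighted counts
  \[
    W_t=\sum_{\vb{x}:f(\vb{x})=t}\ \prod_{j=1}^n\lambda_j(x_j),
    \qquad t\in\ZZ_m,
  \]
  can be computed with $O(mns)$ arithmetic operations. For unit weights, the
  exact integer counts take time $O(mn^2s)$.
\end{enumerate}
\end{theorem}

If $m$ is even and $J_{ij}=(m/2)A_{ij}$, then $s_j=2^{r_j}$. The case $m=8$ gives
Theorem~\ref{thm:main}. The case $m=2$ gives the weighted model counting theorem
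of Ref.~\cite{CWD+25}, and $m=24$ gives its bounds for the Google gate set with
$\iSWAP$.

Theorem~\ref{thm:general} also applies when that gate set is enlarged by
$\fSim(\pi/2,\pi/6)$, whose quadratic coefficient is $10$ modulo $24$. Suppose
that the ordering has width $w$ after each such gate is replaced by $\iSWAP$, and
that every cut separates the two variables of at most $k$ such gates. Then
$s\leq2^{w+k}$, and an amplitude can be computed in time $O(n^22^{w+k})$. These
specializations are checked in Supplementary Section~\ref{si:gates}.

\section*{Discussion}

We have derived the construction bound for FeynmanDD from the count that bounds
its size. The original construction~\cite{CWD+25} needs an incremental echelon
computation and its cost analysis, a proof that pivot coordinates identify
residual functions, update rules for the stored coefficient rows, and a
criterion for the first essential variable of a residual function. None of these
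appears here. A node stores only its two children or its terminal label, the
only subroutines are graph search and sorting, and rank enters once, to evaluate
$s_j$. The absence of linear algebra is also what allows arbitrary coefficients
modulo $m$.

Linear rank-width was used earlier by Hiraishi and Imai~\cite{HI14} to bound
decision diagrams for graph states; see the account in Ref.~\cite{dCGH+26}. More
recently, de Colnet et al.~\cite{dCGH+26} evaluated quadratic SOPs by dynamic
programming over cut signatures, and Kuyanov and Kissinger~\cite{KK26} contracted
ZX-diagrams using parity maps. Both obtain a cost of $2^w\operatorname{poly}(n)$
from a linear ordering of width $w$, and $4^k\operatorname{poly}(n)$ from a
rank-decomposition of width $k$. Geerts et al.~\cite{GHL+26} give a more compact
derivation of the latter bound by variable elimination. These results go beyond
ours in allowing branching decompositions. They concern the evaluation of the
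sum, whereas Theorem~\ref{thm:main} also asks for the reduced diagram within a
specific polynomial factor. To our knowledge, the only previous proof of the
complete statement is that of Ref.~\cite{CWD+25}.

Alternating \texttt{apply} with minimization is the standard bottom-up method of
knowledge compilation. Capelli et al.~\cite{CCM+26}, for example, analyze it for
formulas of bounded treewidth by counting subfunctions. Such an analysis has to
control the intermediate results. In our setting this requires no further
argument, since each of them is a residual function of the target.

We have not revisited the search for an ordering, the decomposition of arbitrary
single-qubit gates, or the tensor-network lower bounds of Ref.~\cite{CWD+25}. Two
questions arise from the proof. First, is there an equally direct construction
of a canonical diagram along a branching rank-decomposition? Second, how does
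our order of addition compare in practice with the binary synthesis method of
Ref.~\cite{WCYJ25}? We have run no experiments and claim no practical speedup.

\section*{Methods}

\subsection*{Sums of powers from circuits}

We follow Ref.~\cite{WCYJ25}. Cut every wire of $C$ at its Hadamard gates, and
assign a bit to each segment. One bit suffices because $\T$ and $\CZ$ are
diagonal. A Hadamard between segments $x$ and $y$ has matrix entry
$2^{-1/2}\omega_8^{4xy}$. A $\CZ$ gate on segments $x$ and $y$ has entry
$\omega_8^{4xy}$, and a $\T$ gate on segment $x$ has entry $\omega_8^{x}$. The
input and output states fix the first and last segments of each wire. If they
prescribe different values for one segment, the amplitude vanishes. Otherwise it
is the sum, over the $n$ free bits, of the product of these entries. Collecting
exponents modulo $8$ gives Eqs.~\eqref{eq:sop} and~\eqref{eq:sign}.

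\subsection*{Decision diagrams}

An \emph{ordered diagram} is a rooted acyclic graph with two kinds of nodes. A
terminal carries a label in $\ZZ_m$. Every other node $u$ tests a variable $x_j$
and has two children $u_0,u_1$, each of which is a terminal or tests a later
variable. The function $[u]$ computed by $u$ is its label if $u$ is a terminal,
and otherwise equals $[u_0]$ when $x_j=0$ and $[u_1]$ when $x_j=1$. The diagram
computes the function of its root. It is \emph{reduced} if all nodes are
reachable from the root, no node has equal children, and distinct nodes compute
distinct functions. This is the usual canonical diagram~\cite{Bry86,Knu09}.

A diagram on $x_i,\ldots,x_n$ is \emph{layered} if its nodes lie in layers
$i,\ldots,n+1$ as follows. Layer $i$ contains only the root, and layer $n+1$
consists of the terminals. For $j\leq n$, the nodes of layer $j$ test $x_j$ and
have both children in layer $j+1$. A layered diagram is \emph{quasi-reduced} if
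all nodes are reachable and distinct nodes of the same layer compute distinct
functions. We write $|D|$ for the number of nodes of a diagram $D$.

\subsection*{Model of computation}

As in Ref.~\cite{CWD+25}, time is measured on a RAM in which a word holds an
array index or a node address. The coefficients of $f$ are stored in arrays, and
renaming the variables takes time $O(n^2)$. We charge $O(n)$ time for adding two
integers of $O(n)$ bits.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\noindent{\LARGE\bfseries Supplementary Information}

\section{Bounds on size, construction and counting}\label{si:proof}

\subsection{Merging equal nodes}

The following lemma is classical~\cite{Rev92,SW93}. With its proof included, the
argument relies on no outside result about decision diagrams.

\begin{slemma}\label{lem:merge}
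A layered diagram $E$ can be turned into a quasi-reduced diagram for the same
function in time $O(|E|+m)$.
\end{slemma}

\begin{proof}
Delete the unreachable nodes and merge terminals with equal labels. Then treat
the other layers from last to first, merging nodes that have the same ordered
pair of children and redirecting their incoming edges. Once the nodes of layer
$j+1$ compute distinct functions, two nodes of layer $j$ compute the same
function exactly when their pairs of children agree. Hence the result is
quasi-reduced. To find the equal pairs, number the nodes of layer $j+1$
consecutively and sort the pairs by two passes of radix sort. This takes time
linear in the sizes of the two layers.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Residual functions.}
For $1\leq j\leq n+1$, let $R_j$ be the set of functions
$\vb{y}\mapsto f(\vb{a},\vb{y})$, where $\vb{a}\in\bin^{j-1}$ and
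$\vb{y}=(x_j,\ldots,x_n)$. Sorting the terms of $f$ by the sides of the cut that
they meet gives
\begin{equation}\label{eq:split}
  f(\vb{a},\vb{y})
  =f(\vb{0},\vb{y})+(\vb{a}^T\vb{M}_j)\,\vb{y}+\bigl(f(\vb{a},\vb{0})-c\bigr).
\end{equation}
As $\vb{a}$ varies, the first summand is fixed, the second has at most $s_j$
possibilities, and the third has at most $m$. Thus $|R_j|\leq ms_j$. Since also
$|R_1|=1$ and $|R_2|\leq2$,
\begin{equation}\label{eq:S}
  S:=\sum_{j=1}^{n+1}|R_j|\leq 3+(n-1)ms .
\end{equation}

\emph{Construction.}
For $i=n+1,\ldots,1$, we build a quasi-reduced diagram $D_i$ for
$f_i=f(0,\ldots,0,x_i,\ldots,x_n)$. In any such diagram, a node of layer $j$ is
reached by some assignment to $x_i,\ldots,x_{j-1}$, so it computes a member of
$R_j$. Distinct nodes of the layer compute distinct members. Hence layer $j$ has
at most $|R_j|$ nodes, and
\begin{equation}\label{eq:small}
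  |D_i|\leq S\qquad\text{for every } i .
\end{equation}

The diagram $D_{n+1}$ is one terminal labeled $c$. Given $D_{i+1}$, add a node
$(u,t)$ to the layer of $u$ for each node $u$ of $D_{i+1}$ and each $t\in\ZZ_m$.
If $u$ is a terminal, label $(u,t)$ by $[u]+t$. If $u$ lies in layer $j\leq n$,
give $(u,t)$ the children
\[
  (u,t)_0=(u_0,\,t),\qquad (u,t)_1=(u_1,\,t+J_{ij}).
\]
By downward induction on $j$, a node $(u,t)$ of layer $j$ computes
$[u]+t+\sum_{k\geq j}J_{ik}x_k$. Let $v$ be the root of $D_{i+1}$, and add a new
root that tests $x_i$, with $0$-child $v$ and $1$-child $(v,b_i)$. It computes
\[
  f_{i+1}+x_i\Bigl(b_i+\sum_{k>i}J_{ik}x_k\Bigr)=f_i .
\]
By Eq.~\eqref{eq:small}, this layered diagram has at most $1+(m+1)S$ nodes.
Writing it down and applying Lemma~\ref{lem:merge} gives $D_i$ in time $O(mS)$.
We therefore obtain $D_1$, which computes $f$, in time $O(nmS)=O(m^2n^2s)$.

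\emph{The reduced diagram.}
In a copy of $D_1$, call a node redundant if its two children coincide. Going
from the last layer to the first, delete each redundant node and redirect its
incoming edges, or the root pointer, to its child. This takes time $O(S)$. The
remaining nodes stay reachable and keep their functions. A remaining node of
layer $j\leq n$ has children that compute distinct functions, so its own function
depends on $x_j$. No function computed in a later layer does. Thus the remaining
nodes compute pairwise distinct functions, and the diagram is reduced. It has at
most $|R_j|$ nodes that test $x_j$ and at most $S$ nodes in total. This proves
(a) and~(b).

\emph{Counting.}
Assignments $\vb{x}\in\bin^n$ correspond bijectively to paths from the root of
$D_1$ to a terminal, where the $0$-edge and the $1$-edge of a node count as
different edges. Give the $\beta$-edges leaving layer $j$ the weight
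$\lambda_j(\beta)$. Let $p(u)$ be the sum, over all paths from the root to $u$,
of the product of their edge weights. Then $p(\text{root})=1$, and for $u'$ in
layer $j+1$,
\[
  p(u')=\sum_{(u,\beta)\,:\,u_\beta=u'}p(u)\,\lambda_j(\beta).
\]
The value at the terminal labeled $t$ is $W_t$, and $W_t=0$ if there is no such
terminal. Each of the at most $2S$ edges is used once, so $O(mns)$ operations
suffice. With unit weights, the operations are additions of integers no larger
than $2^n$, each taking time $O(n)$. This proves~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $m$ is even and $J_{ij}=(m/2)A_{ij}$. Two subset sums of rows of
$\vb{M}_j$ agree modulo $m$ exactly when the corresponding sums for $\vb{A}$
agree modulo $2$. The latter sums form a binary row space of dimension $r_j$, so
\begin{equation}\label{eq:rank}
  s_j=2^{r_j}\qquad\text{and}\qquad s=2^w .
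\end{equation}
Now apply Theorem~\ref{thm:general} with $m=8$, and note that
$3+(n-1)2^{w+3}\leq n2^{w+3}$.
\end{proof}

\section{Weighted model counting and other gate sets}\label{si:gates}

\subsection{Quadratic forms over the binary field}

Take $m=2$ and $f=\sum_{i<j}A_{ij}x_ix_j$, with an ordering of width $w$. By
Eq.~\eqref{eq:rank}, each layer of $D_1$ has at most $2\cdot2^w$ nodes. Both
$D_1$ and the reduced diagram therefore have at most $2n2^w$ nonterminal nodes.
The construction takes time $O(n^22^w)$, after which $W_0$ and $W_1$ take
$O(n2^w)$ arithmetic operations for each choice of weights. This gives Theorem~4
of Ref.~\cite{CWD+25}.

\subsection{The Google gate set with iSWAP and fSim}

We use the gate conventions of Ref.~\cite{WCYJ25}. Each of
$\sqrt{\mathrm X}$, $\sqrt{\mathrm Y}$ and $\sqrt{\mathrm W}$ has entries
$2^{-1/2}\omega_{24}^{L(x,y)+12xy}$, where $x$ and $y$ are the input and output
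bits and $L$ is linear. The two-qubit gates act by
\[
  |x,y\rangle\longmapsto\omega_{24}^{18x+18y+\kappa xy}\,|y,x\rangle ,
\]
with $\kappa=12$ for $\iSWAP$ and $\kappa=10$ for $\fSim(\pi/2,\pi/6)$. They
exchange the variables of two wires and create no new ones. Multiplying entries
as in Methods gives an exponent of the form \eqref{eq:general} with $m=24$.

Without $\fSim$ gates, every $J_{ij}$ is $0$ or $12$, so Eq.~\eqref{eq:rank}
applies. For an ordering of width $w$, the diagram has at most $24n2^w$ nodes and
is constructed and evaluated in time $O(n^22^w)$.

With $\fSim$ gates, let $\vb{M}'_j$ be the cut matrices obtained by replacing
each of them by $\iSWAP$. The variables are unchanged by this replacement.
Suppose that the ordering then has width $w$, and that each cut separates the two
variables of at most $k$ of the $\fSim$ gates. The matrix $\vb{M}_j-\vb{M}'_j$
has at most $k$ nonzero entries, so $\vb{a}^T(\vb{M}_j-\vb{M}'_j)$ depends on at
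most $k$ bits of $\vb{a}$. Since $\vb{a}^T\vb{M}'_j$ takes at most $2^w$ values
modulo $24$, we have $s\leq2^{w+k}$. Theorem~\ref{thm:general} then gives
construction and evaluation in time $O(n^22^{w+k})$.

\end{document}
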